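\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\pr}{\mathbf{P}}

\begin{document}

\title[A short proof of the multivariate covering lemma]
{A short proof of the multivariate covering lemma\\ and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate covering lemma gives rates at which $k$ random codebooks,
drawn from the marginals of a joint distribution, are likely to contain a
jointly typical $k$-tuple. Noorzad, Effros, and Langberg proved the lemma
and a converse for weakly typical sets, assuming conditional independence
only among the codewords of any two tuples. We give a short proof of their
theorem under the same assumption, for discrete or continuous distributions
with finite entropies. The direct part compares a known weighted count of
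typical tuples with the constant one. A single inequality then handles all
pairs of tuples, and no variance or conditional typicality estimate is
needed. Under the stronger assumption that all codewords are conditionally
independent, we also give a proof by symmetry that computes no moments.
\end{abstract}

\maketitle

\section{Introduction}

Many coding schemes ask an encoder to search independently generated
codebooks for codewords that are jointly typical with respect to a dependent
distribution. Covering lemmas tell us how large the codebooks must be for the
search to succeed. The case of one codebook underlies the rate-distortion
theorem \cite{CoverThomas}, and the case of two underlies Marton's inner
bound for the broadcast channel \cite{Marton, ElGamalMeulen}. The case of $k$
codebooks appears in \cite{ElGamalKim} for strongly typical sets. Noorzad,
Effros, and Langberg \cite{NoorzadEtAl} establish it, with a converse, for
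weakly typical sets, which are also available for continuous alphabets.
Their theorem is the subject of this note.

The proof in \cite{NoorzadEtAl}, like that of El Gamal and van der Meulen
\cite{ElGamalMeulen}, applies Chebyshev's inequality to the number of typical
tuples. A variance calculation of this kind relies on the independence of
tuples that have no codeword in common. In the theorem, however, all tuples
share two further sequences, so the proof first conditions on them. This puts
a conditional probability of the typical set in a denominator, and a separate
argument is needed to discard the sequences for which that probability is
small.

The shortest earlier arguments we know of weight each tuple by a likelihood
ratio. Yassaee, Aref, and Gohari \cite{YassaeeEtAl} normalize the weights,
use them to select a tuple at random, and handle the random normalizer with
Jensen's inequality. Yassaee, Liu, and Verd\'u \cite{YassaeeLiuVerdu, LiuEtAl}
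bound the deviation of the weighted count from its mean. The closest result
to ours is \cite[Lemma 4]{LiuEtAl}, which does this by Chebyshev's inequality
for two codebooks with limited independence and no shared sequences. Its
authors note that it extends to $k$ codebooks. That bound also has the
probability of the target set in its denominator, so applying it
conditionally leads to the same extra step. The conditional multivariate
bound of \cite[Lemma 6]{LiuEtAl} assumes mutually independent codewords.
Soft covering of several pairwise independent codebooks is treated by Sen
\cite{Sen} through a telescoping decomposition.

In this work, we bound the mean square distance of the weighted count from
the constant one, instead of from its mean (Section \ref{sec:ub}). Tuples
with no common codeword then cease to be a special case. One inequality,
which says that a partial sum of a distribution is at most its marginal,
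covers every pair of tuples. The shared sequences need no separate treatment,
and there is no variance, random denominator, or large deviations estimate.
The direct part and the converse rest on the same typicality estimate
(Section \ref{sec:asymp}).

This is still a second moment proof, and what it gains over earlier ones is
the steps it omits. The weights are those of
\cite{YassaeeEtAl, YassaeeLiuVerdu, LiuEtAl}, and Equation (\ref{eq:key})
below extends a calculation made for two codebooks in
\cite[Eqs.\ (40)--(42)]{YassaeeEtAl}. Comparing a likelihood ratio with one in
mean square is the familiar $\chi^2$ method of hypothesis testing; see
\cite[Section 3.2]{MosselEtAl} for a related calculation. The converse is the
usual union bound, as in \cite{NoorzadEtAl}. Appendix \ref{app:symmetry},
which the main proof does not use, shows that for mutually independent
codewords a symmetry argument can replace both the weights and the second
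moment.

\section{Problem Statement} \label{sec:problem}

Write $[k]=\{1,\dots,k\}$. Let $p(u_0,u_1,\dots,u_{k+1})$ be a probability
mass function, or a density with respect to a product of $\sigma$-finite
measures. In the second case, sums over alphabets are to be read as
integrals. We also write $p$ for its marginals and conditional marginals,
and $p(\mathcal{F})$ for the probability it gives to a set $\mathcal{F}$.
For $x=(u_0,\dots,u_{k+1})$ and $S\subseteq[k]$, let $u_S=(u_j)_{j\in S}$ and
\begin{equation*}
  x_S=(u_0,u_S,u_{k+1}),\qquad
  q(x_S)=p(u_0,u_{k+1})\prod_{j\in S}p(u_j|u_0).
\end{equation*}
Thus $x_{[k]}=x$, each $q(x_S)$ is a marginal of $q(x)$, and
$q(x_\emptyset)=p(x_\emptyset)$.

For $j\in[k]$, codebook $j$ consists of $M_j\geq 1$ random codewords
$U_j(1),\dots,U_j(M_j)$. Set $M_S=\prod_{j\in S}M_j$, with $M_\emptyset=1$.
Each index vector $\mathbf{m}$ in $\mathcal{M}=\prod_{j=1}^k[M_j]$ selects a
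tuple
\begin{equation*}
  X(\mathbf{m})=\big(U_0,U_1(m_1),\dots,U_k(m_k),U_{k+1}\big),
\end{equation*}
which we require to have distribution $q$. The overlap of two index vectors
is $S_{\mathbf{m},\mathbf{m}'}=\{j\in[k]:m_j=m'_j\}$. The following two
assumptions are those of \cite{NoorzadEtAl}.

\smallskip
\noindent\emph{Assumption I.} For all $\mathbf{m},\mathbf{m}'\in\mathcal{M}$,
given $(U_0,U_{k+1})=(u_0,u_{k+1})$, the codewords $U_j(m_j)$ for $j\in[k]$
and $U_j(m'_j)$ for $j\notin S_{\mathbf{m},\mathbf{m}'}$ are independent, and
those from codebook $j$ have distribution $p(u_j|u_0)$.

\smallskip
\noindent\emph{Assumption II.} At blocklength $n$, each variable is replaced
by a sequence of length $n$, and each tuple $X^n(\mathbf{m})$ consists of $n$
i.i.d.\ letters with distribution $q$.

\smallskip
At blocklength $n$, the symbols $p$ and $q$ denote the $n$-fold products,
including in Assumption I. Logarithms are natural, and all entropies are those
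of the single-letter distribution $p$. We take them to be finite, as weak
typicality requires. For $\delta>0$, the weakly typical set $A_\delta^{(n)}$
consists of all $(u_0^n,\dots,u_{k+1}^n)$ such that
\begin{equation} \label{eq:typical}
  \big|\log p(u_T^n)+nH(U_T)\big|\leq n\delta
  \quad\text{for every nonempty }T\subseteq\{0,\dots,k+1\}.
\end{equation}
By the weak law of large numbers, $p(A_\delta^{(n)})\rightarrow 1$. For
nonempty $S\subseteq[k]$, define
\begin{equation*}
  I_S=\sum_{j\in S}H(U_j|U_0)-H(U_S|U_0,U_{k+1}).
\end{equation*}

\begin{thm}[Multivariate Covering Lemma] \label{thm:main}
Let $p$ have finite entropies, fix $\delta>0$, and let Assumptions I and II
hold at every blocklength. If $M_j\geq e^{nR_j}$ for each $j\in[k]$ and
\begin{equation} \label{eq:direct}
  \sum_{j\in S}R_j>I_S
  \quad\text{for every nonempty }S\subseteq[k],
\end{equation}
then
\begin{equation} \label{eq:limit}
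  \lim_{n\rightarrow\infty}
  \pr\big\{\exists\mathbf{m}:X^n(\mathbf{m})\in A_\delta^{(n)}\big\}=1.
\end{equation}
Conversely, if $M_j\leq e^{nR_j}$ for each $j\in[k]$ and Equation
(\ref{eq:limit}) holds, then
\begin{equation} \label{eq:converse}
  \sum_{j\in S}R_j\geq I_S-2(|S|+1)\delta
  \quad\text{for every nonempty }S\subseteq[k].
\end{equation}
\end{thm}

In \cite{NoorzadEtAl}, the right hand side of Equation (\ref{eq:direct})
carries the additional positive term $(8k-2|S|+10)\delta$, which is lowered
to $2(k+1)\delta$ for $S=[k]$ in a remark. Theorem \ref{thm:main} contains
both versions. Nothing is lost by taking $M_j\geq 1$, since this follows from
$M_j\geq e^{nR_j}$ in the direct part and, for large $n$, from Equation
(\ref{eq:limit}) in the converse.

The next two sections do not involve $n$. In them, $\mathcal{F}$ is a
measurable set on which $p$ and all its marginals are positive and finite,
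and $a_S,b_S$ are positive constants such that
\begin{equation} \label{eq:ab}
  a_S\leq\frac{p(x_S)}{q(x_S)}\leq b_S
  \quad\text{for all }x\in\mathcal{F}\text{ and }S\subseteq[k].
\end{equation}
For $S=\emptyset$ the ratio equals one, and we take
$a_\emptyset=b_\emptyset=1$. We bound the probability of the failure event
\begin{equation*}
  \mathcal{E}=\big\{\forall\mathbf{m}\in\mathcal{M}:
  X(\mathbf{m})\notin\mathcal{F}\big\}.
\end{equation*}

\section{The Lower Bound} \label{sec:lb}

Fix a nonempty $S\subseteq[k]$. The set $\{x_S:q(x_S)\leq p(x_S)/a_S\}$ has
probability at most $1/a_S$ under $q$, and it contains the subtuple
$X(\mathbf{m})_S$ whenever $X(\mathbf{m})\in\mathcal{F}$. There are $M_S$ such
subtuples, one for each choice of $(m_j)_{j\in S}$. The union bound gives
\begin{equation} \label{eq:lb}
  \pr\{\mathcal{E}\}\geq 1-\frac{M_S}{a_S}.
\end{equation}

\section{The Upper Bound} \label{sec:ub}

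Suppose Assumption I holds. Let $w(x)=p(x)/q(x)$ for $x\in\mathcal{F}$ and
$w(x)=0$ otherwise, and set
\begin{equation*}
  W_\mathbf{m}=w\big(X(\mathbf{m})\big),\qquad
  W=\frac{1}{|\mathcal{M}|}\sum_{\mathbf{m}\in\mathcal{M}}W_\mathbf{m}.
\end{equation*}
Each tuple has distribution $q$, so
$\mathbb{E}[W]=\mathbb{E}[W_\mathbf{m}]=p(\mathcal{F})$.

Take any $\mathbf{m},\mathbf{m}'$ and let $S$ be their overlap, which may be
empty or all of $[k]$. By Assumption I, given $X(\mathbf{m})=x$, the tuple
$X(\mathbf{m}')$ keeps $x_S$ and draws its other coordinates according to
$\prod_{j\in[k]\setminus S}p(u'_j|u_0)=q(x')/q(x_S)$. Hence for
$x\in\mathcal{F}$,
\begin{equation} \label{eq:key}
  \mathbb{E}\big[W_{\mathbf{m}'}\big|X(\mathbf{m})=x\big]
  =\sum_{x'\in\mathcal{F}:\,x'_S=x_S}\frac{q(x')}{q(x_S)}\cdot
  \frac{p(x')}{q(x')}
  \leq\frac{p(x_S)}{q(x_S)}\leq b_S.
\end{equation}
Since $w$ vanishes outside $\mathcal{F}$, it follows that
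$\mathbb{E}[W_\mathbf{m}W_{\mathbf{m}'}]\leq b_S\,\mathbb{E}[W_\mathbf{m}]
=b_S\,p(\mathcal{F})$.

Now $\mathbb{E}[W^2]$ is the average of
$\mathbb{E}[W_\mathbf{m}W_{\mathbf{m}'}]$ over all ordered pairs, and at most
a fraction $1/M_S$ of the pairs have overlap $S$. As $W=0$ on $\mathcal{E}$,
\begin{equation*}
  \pr\{\mathcal{E}\}\leq\mathbb{E}\big[(1-W)^2\big]
  \leq 1-2p(\mathcal{F})+p(\mathcal{F})\sum_{S\subseteq[k]}\frac{b_S}{M_S}.
\end{equation*}
The term $S=\emptyset$ of the sum equals one, and $p(\mathcal{F})\leq 1$.
Therefore
\begin{equation} \label{eq:ub}
  \pr\{\mathcal{E}\}\leq p(\mathcal{F}^c)
  +\sum_{\emptyset\neq S\subseteq[k]}\frac{b_S}{M_S}.
\end{equation}

\section{The Asymptotic Result} \label{sec:asymp}

We now deduce Theorem \ref{thm:main}. For nonempty $S\subseteq[k]$, the ratio
\begin{equation*}
  \frac{p(x_S^n)}{q(x_S^n)}
  =\frac{p(u_0^n,u_S^n,u_{k+1}^n)}{p(u_0^n,u_{k+1}^n)}
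  \prod_{j\in S}\frac{p(u_0^n)}{p(u_0^n,u_j^n)}
\end{equation*}
is made up of $2(|S|+1)$ marginals of $p$. Applying Equation
(\ref{eq:typical}) to each of them shows that for any $\epsilon>0$, the set
$\mathcal{F}=A_\epsilon^{(n)}$ satisfies Equation (\ref{eq:ab}) with
\begin{equation*}
  a_S=e^{n(I_S-2(|S|+1)\epsilon)},\qquad
  b_S=e^{n(I_S+2(|S|+1)\epsilon)}.
\end{equation*}

For the direct part, pick $\epsilon\in(0,\delta]$ so small that
$\sum_{j\in S}R_j>I_S+2(|S|+1)\epsilon$ for every nonempty $S$. Then every
term on the right hand side of Equation (\ref{eq:ub}) tends to zero. Since
$A_\epsilon^{(n)}\subseteq A_\delta^{(n)}$, Equation (\ref{eq:limit}) follows.

For the converse, take $\epsilon=\delta$. If Equation (\ref{eq:converse})
fails for some $S$, then $M_S/a_S\rightarrow 0$. By Equation (\ref{eq:lb}),
the probability in Equation (\ref{eq:limit}) then tends to zero rather than
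one. This completes the proof. \qed

\appendix
\section{Mutually Independent Codewords} \label{app:symmetry}

Suppose here that given $(U_0,U_{k+1})=(u_0,u_{k+1})$, \emph{all} codewords
are independent, with those of codebook $j$ distributed according to
$p(u_j|u_0)$. This is stronger than Assumption I. With $\mathcal{F}$ and $b_S$
as in Section \ref{sec:problem}, we show without computing any moments that
\begin{equation} \label{eq:sym}
  \pr\{\mathcal{E}\}\leq p(\mathcal{F}^c)
  +\sum_{\emptyset\neq S\subseteq[k]}\frac{b_S}{\prod_{j\in S}(M_j+1)},
\end{equation}
which slightly improves Equation (\ref{eq:ub}). The argument combines the
standard leave-one-out symmetry with the minimality idea behind the
``minimum fragments'' of Park and Pham \cite{ParkPham}.

Draw extra codewords $U_1^*,\dots,U_k^*$, conditionally independent of the
codebooks given $(U_0,U_{k+1})$, and let
$X^*=(U_0,U_1^*,\dots,U_k^*,U_{k+1})$. Write $\pr_p$ or $\pr_q$ according to
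whether $X^*$ has distribution $p$ or $q$. Say that $S\subseteq[k]$
\emph{succeeds} if some tuple lies in $\mathcal{F}$ once $U_j^*$ is appended
to codebook $j$ for every $j\in S$. Let $\mathcal{E}_S$ be the event that $S$
succeeds and no proper subset of $S$ does.

On $\mathcal{E}$ the empty set does not succeed, whereas $[k]$ succeeds
whenever $X^*\in\mathcal{F}$. Therefore
\begin{equation*}
  \pr\{\mathcal{E}\}
  \leq p(\mathcal{F}^c)+\sum_{S\neq\emptyset}
  \pr_p\{\mathcal{E}_S,\,X^*\in\mathcal{F}\}
  \leq p(\mathcal{F}^c)+\sum_{S\neq\emptyset}b_S\pr_q\{\mathcal{E}_S\}.
\end{equation*}
For the second inequality, note that $X^*\in\mathcal{F}$ implies
$p(X_S^*)\leq b_S\,q(X_S^*)$, that $\mathcal{E}_S$ depends only on $X_S^*$ and
the original codebooks, and that the distribution of those codebooks given
$X_S^*$ is the same under $\pr_p$ and $\pr_q$.

Now fix $S$ and append $U_j^*$ to codebook $j$ for $j\in S$. Call
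$(\ell_j)_{j\in S}\in\prod_{j\in S}[M_j+1]$ \emph{forced} if some tuple lies
in $\mathcal{F}$ and every such tuple uses position $\ell_j$ of codebook $j$
for all $j\in S$. At most one vector is forced. Under $\pr_q$, permuting the
entries of any codebook preserves the joint distribution, so all vectors are
equally likely to be forced. On $\mathcal{E}_S$ the vector of new positions
is forced, because a tuple in $\mathcal{F}$ that avoided the new position of
codebook $j$ would make $S\setminus\{j\}$ succeed. Hence
$\pr_q\{\mathcal{E}_S\}\leq\prod_{j\in S}(M_j+1)^{-1}$, which proves Equation
(\ref{eq:sym}).

\begin{thebibliography}{99}

\bibitem{CoverThomas}
T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{ElGamalKim}
A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge
University Press, 2011.

\bibitem{ElGamalMeulen}
A. El Gamal and E. C. van der Meulen, \emph{A proof of Marton's coding theorem
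for the discrete memoryless broadcast channel}, IEEE Trans. Inf. Theory
\textbf{27} (1981), 120--122.

\bibitem{LiuEtAl}
J. Liu, M. H. Yassaee, and S. Verd\'u, \emph{Sharp bounds for mutual
covering}, arXiv:1901.00179.

\bibitem{Marton}
K. Marton, \emph{A coding theorem for the discrete memoryless broadcast
channel}, IEEE Trans. Inf. Theory \textbf{25} (1979), 306--311.

\bibitem{MosselEtAl}
E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, \emph{A second moment proof of
the spread lemma}, arXiv:2209.11347.

\bibitem{NoorzadEtAl}
P. Noorzad, M. Effros, and M. Langberg, \emph{The multivariate covering lemma
and its converse}, arXiv:1508.03349.

\bibitem{ParkPham}
J. Park and H. T. Pham, \emph{A proof of the Kahn--Kalai conjecture},
arXiv:2203.17207.

\bibitem{Sen}
P. Sen, \emph{Fully smooth one shot multipartite covering and decoupling of
quantum states via telescoping}, arXiv:2410.17893.

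\bibitem{YassaeeEtAl}
M. H. Yassaee, M. R. Aref, and A. Gohari, \emph{A technique for deriving
one-shot achievability results in network information theory}, Proc. IEEE Int.
Symp. Inf. Theory, 2013; arXiv:1303.0696.

\bibitem{YassaeeLiuVerdu}
M. H. Yassaee, J. Liu, and S. Verd\'u, \emph{One-shot multivariate covering
lemmas via weighted sum and concentration inequalities}, Proc. IEEE Int. Symp.
Inf. Theory, 2017.

\end{thebibliography}

\end{document}
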